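\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Distributed Hypothesis Testing for Stationary Gaussian Sources: A Phase Criterion for the Optimality of Water-Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Distributed Hypothesis Testing (DHT) for two scalar, jointly stationary Gaussian sources, one of which is described at rate $R$ to a decoder that holds the other. The marginal spectra are continuous, positive, and common to both hypotheses. The coherence functions are continuous with modulus less than one, and the Type-I error must vanish. We prove that an explicit water-filling formula, attained without binning, gives the optimal Type-II error exponent at every rate if the two cross-spectra are at least $90^\circ$ apart at every frequency. When the cross-spectra coincide on no interval, this condition is also necessary. For deciding whether a white signal in white noise is synchronous or delayed by a given integer number of samples, the formula is exact if and only if $R\le \mathsf G/\pi-\frac14\log2\approx0.118$ nats per sample, whatever the delay and the signal-to-noise ratio, where $\mathsf G$ is Catalan's constant. The converse relies on a coupling of Blaschke--Santal\'o type. For arbitrary phases, we determine the rate needed for an exponent $\theta$ to within $\theta$ nats, and exactly when the alternative is a finite mixture that contains an attenuated copy of the null.
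\end{abstract}

\section{Introduction}
A sensor that reports to a remote server often does so only to support a decision. Distributed hypothesis testing (DHT) asks how reliable this decision can be when the link has a limited rate~\cite{AC,Han}. An encoder describes a source $\mathbf X$, and a decoder that observes $\mathbf Y$ chooses between two joint distributions $H_0$ and $H_1$. The figure of merit is the exponent of the Type-II error when the Type-I error is small.

Most of what is known concerns i.i.d.\ sources. Lower bounds come from quantization~\cite{AC,Han} and from binning~\cite{SHA,Wat,KW}. The exponent is known for testing against independence~\cite{AC} and against conditional independence~\cite{RW}, including vector Gaussian models~\cite{Zaidi}, and for mixtures tested against independent components~\cite{Vu}. Upper bounds for Gaussian correlations appear in~\cite{RW,HLPS}. Recently, Wu and Watanabe~\cite{WW} solved testing against dependence for finite alphabets. They also proved a general converse, which they attribute to concurrent work: the exponent is at most Han's exponent under the constraint $I(U;X|Y)\le R$.

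For sources with memory, Salihou Adamou, Dupraz, and Matsumoto~\cite{ADM} obtained an achievable exponent that balances a binning error against a decision error. They evaluated it for stationary Gaussian sources with a white test channel, without a converse, and named synchronism identification as an application to be studied. Delay detection with a fixed number of bits is considered in~\cite{WL}, where the competing hypothesis is independence.

Memory, however, brings in a feature that real i.i.d.\ scalar sources lack. A cross-spectrum has a phase, and two hypotheses may differ in this phase alone, as happens with a delay. To our knowledge, the optimal exponent was not known for any test between two delays.

In this paper, we show that the phase decides whether Gaussian quantization with water-filling is optimal. It is optimal when the cross-spectra are at least $90^\circ$ apart at every frequency (Theorem~\ref{th1}). It can be strictly improved as soon as it spends rate at a frequency where they differ and form an acute angle (Theorem~\ref{th2}). For a white signal, the two results meet at a single threshold rate. We also give bounds for arbitrary phases, and a class of mixed sources for which a trade-off of the kind proposed in~\cite{ADM} is exact (Theorem~\ref{th3}). For a single alternative with acute frequencies, the exact exponent remains open outside the cases covered by these theorems.

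Section~\ref{sec:pb} defines the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:ex} applies them to i.i.d.\ sources and to synchronism identification.

\section{Problem statement}\label{sec:pb}
Logarithms are natural, and a bar denotes complex conjugation.

\subsection{Stationary Gaussian Sources}
The sources $\mathbf X=\{X_t\}$ and $\mathbf Y=\{Y_t\}$ are real, centered, jointly Gaussian, and jointly stationary. Their spectral densities $S_X$ and $S_Y$ are continuous, positive, and the same under both hypotheses. Under $H_0$,
\begin{equation}
\E[Y_{t+k}X_t]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\omega}\rho(\omega)\sqrt{S_X(\omega)S_Y(\omega)}\,d\omega ,
\end{equation}
where the coherence $\rho$ is complex-valued, continuous, $2\pi$-periodic, and $|\rho|<1$. Under $H_1$, $\rho$ is replaced by a coherence $\sigma$ with the same properties. We call a frequency \emph{acute} if $\re(\rho\bar\sigma)>0$, and \emph{opposed} otherwise.

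In Theorem~\ref{th3}, $H_1$ may be a mixture, with positive weights, of finitely many such sources. Their coherences form a set $\cS$. Elsewhere, $\cS=\{\sigma\}$.

\subsection{Distributed Hypothesis Testing}
\begin{Definition}
A code of rate $R>0$ is a sequence of maps $f^{(n)}:\mathbb R^n\to\mathcal M_n$ and $g^{(n)}:\mathcal M_n\times\mathbb R^n\to\{H_0,H_1\}$ with $\limsup_n\frac1n\log|\mathcal M_n|\le R$. The message is $M=f^{(n)}(\mathbf X^n)$ and the decision is $g^{(n)}(M,\mathbf Y^n)$.
\end{Definition}
\begin{Definition}
Let $\alpha_n$ be the probability of deciding $H_1$ under $H_0$, and $\beta_n$ that of deciding $H_0$ under $H_1$. The optimal exponent $\theta(R)$ is the supremum of $\liminf_n\frac1n\log(1/\beta_n)$ over codes of rate $R$ with $\alpha_n\to0$.
\end{Definition}

Our converses apply along any subsequence, so the results also hold with the $\limsup$ used in~\cite{ADM}. For a mixture, $\beta_n$ may be replaced by its maximum over the components. Randomness shared by the terminals does not change $\theta(R)$: by Markov's inequality, some realization of it multiplies each of the $|\cS|+1$ error probabilities by at most $|\cS|+2$.

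\section{Main result: Error exponent}\label{sec:main}
\subsection{Definitions}
We write $\av{\phi}=\frac1{2\pi}\int_0^\pi\phi(\omega)\,d\omega$. An \emph{allocation} is a measurable map $v:[0,\pi]\to(0,1]$. It gives the fraction of the power of $\mathbf X$ left undescribed at each frequency. Omitting the argument $\omega$, let
\begin{gather*}
s=1-|\rho|^2,\qquad w=w(v)=s+|\rho|^2v,\\
a=\frac{\rho}{1-|\rho|^2},\qquad b=\frac{\sigma}{1-|\sigma|^2},\qquad \gamma=\re(b\bar\rho).
\end{gather*}
The acute frequencies are those with $\gamma>0$. For $z\ge0$, let
\begin{align}
F(z)&=\max_{0\le c<1}\left\{2zc+\log(1-c^2)\right\}\label{F}\\
&=\sqrt{1+4z^2}-1-\log\frac{1+\sqrt{1+4z^2}}2 ,\notag
\end{align}
where the maximizer satisfies $c/(1-c^2)=z$. Define
\begin{align}
\cE(v)&=-\log w-2(1-v)\gamma+F(|b|)-F(|b|\sqrt{vw}),\label{E}\\
\cE^+(v)&=\cE(v)+2(1-v)\max\{\gamma,0\}.
\end{align}
We write $\cE_\sigma$ when the alternative must be specified. The water-filling exponent and its modified version are
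\begin{align}
\theta_{\rm q}(R)&=\sup\left\{\av{\cE(v)}:\av{\log(1/v)}\le R\right\},\label{thq}\\
\theta^+(R)&=\sup\left\{\av{\cE^+(v)}:\av{\log(1/v)}\le R\right\}.
\end{align}

We need some elementary properties of these functions. Put $t=\log(1/v)$, $r=\log(w/v)$, and
\[
\Psi(p)=\sqrt{(1+|a|^2p)(1+|b|^2p)}-1-p\re(a\bar b).
\]
The identities $zF'(z)=\sqrt{1+4z^2}-1$, $dv/dr=-vw/s$, and $1+2|\rho|^2v/s=\sqrt{1+4|a|^2vw}$ give, for all $v>0$,
\begin{equation}
\frac{\partial\cE}{\partial r}=\frac12\Psi(4vw),\qquad
\frac{\partial\cE}{\partial t}=\frac{s}{2w}\Psi(4vw).\label{der}
\end{equation}
If $\rho\ne\sigma$, then $\Psi(p)>0$ for $p>0$ by the Cauchy--Schwarz inequality. Moreover $\Psi'\ge|a||b|-\re(a\bar b)\ge0$. Since $vw$ decreases with $r$, the function $\cE$ is nondecreasing and concave in $r$.

Next, $x\mapsto F(e^x)$ is increasing and convex, and $\log w$ is convex in $t$. Hence $\cE^+$ is concave in $t$, strictly unless $\rho=\sigma=0$. Its slope at $t=0$ is
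\begin{equation}
\frac{\max\{|\rho-\sigma|^2,\ |\rho|^2+|\sigma|^2\}}{1-|\sigma|^2}.\label{slope}
\end{equation}
For a water level $\lambda>0$, let $v_\lambda(\omega)$ be the maximizer of $\cE^+(v)-\lambda\log(1/v)$ over $(0,1]$. It equals $1$ wherever~\eqref{slope} is at most $\lambda$. At the other opposed frequencies, it solves $s\Psi(4vw)=2\lambda w$.

\subsection{Optimal error exponent}
\begin{theorem}\label{th1}
For a single alternative and every $R>0$,
\begin{equation}
\theta_{\rm q}(R)\le\theta(R)\le\theta^+(R).\label{main}
\end{equation}
If every frequency is opposed, then $\theta(R)=\theta_{\rm q}(R)$ for all $R$. Otherwise, let $\lambda_0$ be the supremum of~\eqref{slope} over the acute frequencies. Then $\theta(R)=\theta_{\rm q}(R)$ for all $R\le\av{\log(1/v_{\lambda_0})}$.
\end{theorem}

\begin{theorem}\label{th2}
For a single alternative, let $v$ be an allocation with $\inf v>0$ and $\av{\log(1/v)}\le R$. If the set $\{\gamma>0,\ \rho\ne\sigma,\ v<1\}$ has positive measure, then $\theta(R)>\av{\cE(v)}$.

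Consequently, if $\rho$ and $\sigma$ coincide on no interval, then $\theta=\theta_{\rm q}$ at all rates if and only if every frequency is opposed.
\end{theorem}

The exponent $\theta_{\rm q}$ is that of Han's scheme~\cite{Han} with a Gaussian test channel at each frequency and no binning. The gain in Theorem~\ref{th2} comes from structured bins, in which the encoder omits one sign per block of frequencies. This costs almost nothing in the exponent when reversing the sign moves $H_0$ farther from $H_1$, which is the case exactly at acute frequencies.

For arbitrary phases and a finite set $\cS$, define
\begin{align*}
\theta_{\rm b}(R)&=\sup_v\min\Big\{R-\av{\log(w/v)},\ \min_{\sigma\in\cS}\av{\cE_\sigma(v)}\Big\},\\
\theta_{\rm w}(R)&=\sup\Big\{\min_{\sigma\in\cS}\av{\cE_\sigma(v)}:\av{\log(w/v)}\le R\Big\}.
\end{align*}
\begin{theorem}\label{th3}
For every finite $\cS$, we have $\theta_{\rm b}\le\theta\le\theta_{\rm w}$. In particular, if $R_0=\inf\{R:\theta_{\rm w}(R)\ge\theta_0\}$, the smallest rate that achieves the exponent $\theta_0$ lies in $[R_0,R_0+\theta_0]$.

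If $\cS$ contains an attenuated copy of the null, that is, $\sigma(\omega)=c(\omega)\rho(\omega)$ with $0\le c(\omega)\le1$, then $\theta(R)=\theta_{\rm b}(R)$ for all $R$, whatever the other components.
\end{theorem}

The two terms in $\theta_{\rm b}$ are a binning error and a decision error, as in~\cite{ADM}. The bound $\theta_{\rm w}$ is a closed-form Gaussian counterpart of~\cite[Theorem~5]{WW}. It does not imply Theorem~\ref{th1}, because it charges the rate $\log(w/v)$ instead of $\log(1/v)$.

\section{Proofs of Theorems \ref{th1}, \ref{th2}, and \ref{th3}}\label{sec:proof}
We first reduce the problem to independent frequencies. Let $\omega_j=2\pi j/n$ and $n'=\lceil n/2\rceil-1$. A subscript $j$ on a function of the frequency denotes its value at $\omega_j$.

\begin{lemma}\label{lem:red}
The exponent $\theta(R)$ is unchanged if the sources are replaced by $n'$ independent pairs $(X_j,Y_j)$ of circular complex Gaussian variables with unit variances, where $\E[Y_j\bar X_j]$ equals $\rho_j$ under $H_0$ and $\sigma_j$ under the component $\sigma$ of $H_1$. Rates and exponents are still normalized by $n$.
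\end{lemma}
\begin{IEEEproof}
Let $S$ be one of the $2\times2$ spectral matrices $S_\rho$, $S_\sigma$. Let $T(S)$ be the block Toeplitz covariance of $(\mathbf X^n,\mathbf Y^n)$, and $C(S)$ the block circulant matrix with symbol values $S(\omega_j)$. All their eigenvalues lie in a fixed interval $[\kappa,1/\kappa]$.

Fix a small $\eta>0$. Choose $\ell$ so that the Fej\'er means $p$ and $p'$ of degree $\ell$ are within $\eta\kappa/2$ of $S$ and $S^{-1}$, respectively. Let $\Pi$ project onto the first and last $\ell$ time instants. The matrices $T(p)-C(p)$ and $T(p')-C(p')$ have only corner entries, and $T(S)T(p')-T(Sp')$ has nonzero columns only at these instants. Therefore
\begin{align}
T(S)-C(S)&=\Gamma_1+\Pi\Gamma_2\Pi,\label{t1}\\
T(S)^{-1}-C(S)^{-1}&=\Gamma_3+\Gamma_4\Pi,\label{t2}
\end{align}
with $\|\Gamma_1\|\le\eta\kappa$, $\|\Gamma_3\|=O(\eta)$, and $\Gamma_2,\Gamma_4$ bounded. The block Szeg\H{o} theorem~\cite{BS} gives $\log\det T(S)-\log\det C(S)=o(n)$.

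Let $(K,K')$ be $(T,C)$ or $(C,T)$, with the sign $\pm$ equal to $+$ or $-$, respectively. Take a code for the model $K$, and data $Z$ from the model $K'$. The terminals share a centered Gaussian vector $W$ of covariance $\eta K'(S_\rho)\pm\Gamma_1\succeq0$, where $\Gamma_1$ is that of $S_\rho$. They apply the code to $Z'=\sqrt{1-\eta}\,Z+W$. In addition, a terminal rejects $H_0$ if its part $z$ of $Z'$ has $|z|^2>C_0n$ or $|\Pi z|>n^{1/4}$, for a large constant $C_0$.

Under $H_0$, by~\eqref{t1}, the covariance of $Z'$ differs from $K(S_\rho)$ by a bounded matrix of rank at most $4\ell$. The divergence between the two Gaussian laws is thus bounded in $n$, and the Type-I error still vanishes.

Under $\sigma$, the covariance of $Z'$ is $K'(S_\sigma)+O(\eta)$ in operator norm. By~\eqref{t2}, where no terminal rejects, the density of $Z'$ is at most $e^{O(\eta)n+o(n)}$ times that of $\mathcal N(0,K(S_\sigma))$. Letting $\eta\to0$ shows that the two models have the same exponent.

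In the circulant model, the normalized Fourier coefficients with $0<j<n/2$ are the stated pairs. There remain one or two real pairs. Let each terminal reject when one of its real coefficients exceeds $n^{1/4}$ in modulus. Giving these pairs their null law under $H_1$ then changes $\beta_n$ by a factor $e^{O(\sqrt n)}$, after which they act as shared randomness.
\end{IEEEproof}

From now on we work in this model. We write $X$ and $Y$ for the whole vectors, $P$ for the null, and $Q$ for a component of the alternative. Under $P$, we have $Y_j=\rho_jX_j+N_j$ with independent noises of variance $s_j$.

Let $U$ be drawn from $X$ through the same channel under $P$ and $Q$. Let $\tilde P$ be any law of $(U,X,Y)$ with $\tilde P_{UX}=P_{UX}$ and $\tilde P_{UY}=P_{UY}$. Writing out the Gaussian density $Q_{Y|X}$, and using $F(|b|)=2|b||\sigma|+\log(1-|\sigma|^2)$, we get
\begin{multline}
D(\tilde P\|Q)=I(U;Y)+I_{\tilde P}(X;Y|U)\\
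+\sum_j\Big[F(|b_j|)-2\re\big(b_j\E_{\tilde P}[X_j\bar Y_j]\big)\Big].\label{cost}
\end{multline}

\subsection{Coding scheme}
The following lemma is a form of the schemes of~\cite{Han,SHA}. We denote by $\imath$ the information density under $P$.

\begin{lemma}\label{lem:code}
Partition the frequencies into groups $l$, and draw each $U_l$ independently from the part of $X$ in group $l$. For each $\sigma\in\cS$, let $A_l(u,x)$ and $B_l(u,y)$ be functions on group $l$ with $\E_Qe^{A_l+B_l}\le1$. Assume that these functions, and the information densities of $U_l$ with $X$ and with $Y$, have uniformly bounded variances under $P$. Put
\[
\theta_0=\min_{\sigma\in\cS}\liminf_n\frac1n\sum_l\E_P[A_l+B_l].
\]
Then $\theta(R)\ge\min\{\theta_0,\ R-\limsup_n\frac1nI(U;X|Y)\}$. If $R\ge\limsup_n\frac1nI(U;X)$, then $\theta(R)\ge\theta_0$.
\end{lemma}

For the proof, let $A=\sum_lA_l$, $B=\sum_lB_l$, $I_1=I(U;X)$, $I_2=I(U;Y)$, and $\Delta=n^{2/3}$.

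\textit{Random codebook generation:} Draw $M_1=\lceil e^{I_1+2\Delta}\rceil$ codewords independently from $P_U$. Give each an independent uniform label among $\lceil e^{nR}\rceil$ bins.

\textit{Encoder:} Given $x$, mark each codeword $u$ independently with probability $e^{\imath(u;x)-I_1-\Delta}$ if $\imath(u;x)\le I_1+\Delta$, and never otherwise. Select the first marked codeword and send its bin label. Let $q(x)=P(\imath(U;x)\le I_1+\Delta\mid X=x)$. Send an error message instead if $q(x)<1/2$, if no codeword is marked, or if the selected one has $A(u,x)<\E_PA-\Delta$ for some $\sigma$.

\textit{Decoder:} Accept $H_0$ if no error message is received and the bin contains a codeword $u$ with $\imath(u;y)\ge I_2-\Delta$ and $B(u,y)\ge\E_PB-\Delta$ for every $\sigma$.

\subsection{Error probability analysis}
A codeword is marked with probability $q(x)e^{-I_1-\Delta}$. When $q(x)\ge1/2$, none is marked with probability at most $\exp(-e^{\Delta}/2)$, and the law of the selected codeword is at most $2P_{U|X=x}$.

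\textit{Type-I error:} By Chebyshev's inequality, each threshold is violated with vanishing probability under $P_{UXY}$, and $P(q(X)<1/2)\to0$. Hence $\alpha_n\to0$.

\textit{Type-II error:} By Markov's inequality, the selected codeword passes the tests of both terminals with probability at most $2e^{-\E_P[A+B]+2\Delta}$ under $Q$. For every $y$, the expected number of codewords with $\imath(u;y)\ge I_2-\Delta$ is at most $M_1e^{-I_2+\Delta}$. Each unselected codeword has the transmitted label with probability at most $e^{-nR}$. Thus
\[
\beta_n\le2\max_\sigma e^{-\E_P[A+B]+2\Delta}+M_1e^{-I_2+\Delta-nR}.
\]
Since $I_1-I_2=I(U;X|Y)$, the first claim follows. For the second, the encoder sends the index of the codeword, which removes the last term. This proves Lemma~\ref{lem:code}.

\textit{Gaussian test channels:} At one frequency, write $X=U+V$ with $U,V$ independent circular Gaussian variables of variances $1-v$ and $v$. Then $I(U;X)=\log(1/v)$ and $I(U;X|Y)=\log(w/v)$.

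Let $c$ attain~\eqref{F} at $z=|b|\sqrt{vw}$. Define $\tilde P$ by making $X-U$ and $Y-\rho U$ jointly circular Gaussian, independent of $U$, with variances $v$ and $w$ and
\[
\E\big[(X-U)\overline{(Y-\rho U)}\big]=c\sqrt{vw}\,e^{-i\arg b}.
\]
Because $c/(1-c^2)=z$, the log-densities of $\tilde P$ and $Q$ contain the same cross term $2\re(bx\bar y)$. Hence
\begin{equation}
\log\frac{d\tilde P}{dQ}=A(u,x)+B(u,y),\label{pot}
\end{equation}
where $A$ and $B$ are quadratic polynomials whose coefficients are bounded when $v$ is bounded below. Clearly $\E_Qe^{A+B}=1$. Since $\tilde P$ and $P$ have the same $(U,X)$ and $(U,Y)$ marginals,~\eqref{cost} gives $\E_P[A+B]=D(\tilde P\|Q)=\cE(v)$.

For an allocation with $\inf v>0$, let $\log v_j$ be the average of $\log v$ over the cell of length $2\pi/n$ centered at $\omega_j$. These step functions converge to $v$ in measure, so the normalized sums in Lemma~\ref{lem:code} converge to the corresponding integrals. A general allocation is handled by truncating it from below. This proves $\theta\ge\theta_{\rm q}$ and $\theta\ge\theta_{\rm b}$.

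\subsection{Converse for Theorem \ref{th1}}
For any code and any $\tilde P$ as in~\eqref{cost} with $U=M$, data processing gives
\begin{equation}
(1-\alpha_n)\log\frac1{\beta_n}-\log2\le D(P_{MY}\|Q_{MY})\le D(\tilde P\|Q).\label{dp}
\end{equation}
The use of such couplings follows~\cite{WW}. The difficulty is to build one that is sensitive to the phase. We do so with the next lemma, which generates two vectors from correlated noise in opposite orders.

This device is a discrete version of the time reversal in the proof by Courtade, Fathi, and Mikulincer~\cite{CFM} of Fathi's symmetrized Talagrand inequality~\cite{Fathi}, a dual form of the functional Blaschke--Santal\'o inequality. Related inequalities appear in~\cite{BWO,NT}. We need a coordinatewise form with a mutual information constraint, and prove it in full.

\begin{lemma}\label{lem:san}
Let $\xi,\zeta$ be random vectors in $\mathbb R^d$ with finite second moments and finite differential entropies, and let $c_1,\dots,c_d\in[0,1)$. There is a coupling of $\xi$ and $\zeta$ such that $I(\xi;\zeta)\le-\frac12\sum_k\log(1-c_k^2)$ and, for every $k$,
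\[
\Cov(\xi_k,\zeta_k)\ge\frac{c_k}{2\pi e}\exp\left\{h(\xi_k|\xi^{k-1})+h(\zeta_k|\zeta_{k+1}^d)\right\}.
\]
\end{lemma}
\begin{IEEEproof}
First let $d=1$. Let $(Z,Z')$ be standard normal variables with correlation $c$, and set $\xi=T_1(Z)$, $\zeta=T_2(Z')$, where $T_1,T_2$ are the increasing quantile transforms. The density $f$ of $\xi$ and the normal density $\varphi$ satisfy $f(T_1)T_1'=\varphi$ almost everywhere. Hence $\E\log T_1'(Z)=h(\xi)-\frac12\log(2\pi e)$, and similarly for $T_2$.

Let $\varphi_u$ be the bivariate normal density with correlation $u$. The derivative in $u$ of the corresponding distribution function is $\varphi_u$. Hoeffding's covariance formula therefore gives
\begin{align*}
\Cov(\xi,\zeta)&=\int_0^c\!\!\iint\varphi_u(z,z')\,dT_1(z)\,dT_2(z')\,du\\
&\ge\int_0^c\!\!\iint\varphi_u(z,z')\,T_1'(z)T_2'(z')\,dz\,dz'\,du\\
&\ge c\exp\{\E\log T_1'(Z)+\E\log T_2'(Z')\},
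\end{align*}
where the last step is Jensen's inequality. This is the claim for $d=1$.

For general $d$, take independent pairs $(Z_k,Z_k')$ with correlations $c_k$. Generate $\xi_1,\dots,\xi_d$ in this order from $Z_1,\dots,Z_d$ by conditional quantile transforms. Generate $\zeta_d,\dots,\zeta_1$ in the reverse order from $Z_d',\dots,Z_1'$. The bound on $I(\xi;\zeta)$ follows by data processing.

Fix $k$ and let $\mathcal F$ be generated by $(Z_i)_{i<k}$ and $(Z_i')_{i>k}$. These two families are independent of each other and of $(Z_k,Z_k')$. The mean $\E[\xi_k|\mathcal F]$ depends only on the first family and $\E[\zeta_k|\mathcal F]$ only on the second, so they are uncorrelated. Thus $\Cov(\xi_k,\zeta_k)=\E\Cov(\xi_k,\zeta_k|\mathcal F)$. Apply the case $d=1$ conditionally on $\mathcal F$, and then Jensen's inequality.
\end{IEEEproof}

Let $m_j=\E[X_j|M]$, so that $\E_P[Y_j|M]=\rho_jm_j$. Define the entropy powers
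\begin{gather*}
v_j'=\frac{e^{h(X_j|M,X^{j-1})}}{\pi e},\qquad
v_j''=\frac{e^{h(X_j|M,X_{j+1}^{n'})}}{\pi e},\\
\hat w_j=\frac{e^{h(Y_j|M,Y_{j+1}^{n'})}}{\pi e},
\end{gather*}
computed under $P$. They lie in $(0,1]$, and $I(M;Y)=-\sum_j\log\hat w_j$.

Conditionally on each value of $M$, apply Lemma~\ref{lem:san} to the real and imaginary parts of $(e^{i\arg b_j}X_j)_j$ and of $(Y_j)_j$. Use the same $c_j$ for both parts of frequency $j$. The resulting $\tilde P$ has $I_{\tilde P}(X;Y|M)\le-\sum_j\log(1-c_j^2)$. By convexity of the exponential, averaging over the two parts and over $M$ gives
\[
\re\big(b_j\E_{\tilde P}[X_j\bar Y_j]\big)\ge\gamma_j\E|m_j|^2+|b_j|c_j\sqrt{v_j'\hat w_j}.
\]
Insert this in~\eqref{cost} and optimize each $c_j$. Then~\eqref{dp} yields
\begin{multline}
D(P_{MY}\|Q_{MY})\le\sum_j\Big[-\log\hat w_j-2\gamma_j\E|m_j|^2\\
+F(|b_j|)-F\big(|b_j|\sqrt{v_j'\hat w_j}\big)\Big].\label{half}
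\end{multline}
Each summand decreases with $\hat w_j$. We have $h(Y_j|M,Y_{j+1}^{n'})\ge h(Y_j|M,X_{j+1}^{n'})$, so the conditional entropy power inequality gives $\hat w_j\ge w_j(v_j'')$. We may thus replace $\hat w_j$ by $w_j(v_j'')$ in~\eqref{half}.

Reversing the order of the frequencies gives the same bound with $v_j'$ and $v_j''$ exchanged. We average the two bounds and set $v_j=\sqrt{v_j'v_j''}$. Dropping the index $j$, the Cauchy--Schwarz inequality gives $\sqrt{w(v')w(v'')}\ge w(v)$. By convexity of $F(e^x)$,
\begin{multline*}
\tfrac12F\big(|b|\sqrt{v'w(v'')}\big)+\tfrac12F\big(|b|\sqrt{v''w(v')}\big)\\
\ge F\big(|b|\sqrt{v\,w(v)}\big).
\end{multline*}
Moreover, $1-\E|m_j|^2\ge e^{h(X_j|M)}/(\pi e)\ge v_j$. Hence the term $-2\gamma_j\E|m_j|^2$ is at most $-2\gamma_j(1-v_j)$ if $\gamma_j\le0$, and at most $0$ otherwise. We conclude that
\begin{gather*}
D(P_{MY}\|Q_{MY})\le\sum_j\cE_j^+(v_j),\\
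\sum_j\log(1/v_j)=I(M;X)\le\log|\mathcal M_n|.
\end{gather*}

Regard $(v_j)$ as a step allocation, equal to $1$ outside the cells. The function $\cE^+$ is uniformly continuous in $(\omega,v)\in[0,\pi]\times[0,1]$. Also $\theta^+$ is concave, hence continuous for $R>0$. Dividing~\eqref{dp} by $n$ now gives $\theta\le\theta^+$, which proves~\eqref{main}.

If every frequency is opposed, then $\cE^+=\cE$. Otherwise, every $R\le\av{\log(1/v_{\lambda_0})}$ equals $\av{\log(1/v_\lambda)}$ for some $\lambda\ge\lambda_0$, by continuity in $\lambda$. The allocation $v_\lambda$ attains $\theta^+(R)$ and equals $1$ at acute frequencies. Thus $\theta^+(R)=\av{\cE(v_\lambda)}\le\theta_{\rm q}(R)$, and Theorem~\ref{th1} is proved.

\subsection{Proof of Theorem \ref{th2}}
Discretize $v$ as in the achievability proof. There are $\delta,\delta'>0$ such that, for large $n$, at least $\delta'n$ indices satisfy $v_j\le1-\delta$, $\gamma_j\ge\delta$, and $|\rho_j-\sigma_j|\ge\delta$. Group them into blocks of $m$ indices, where $m$ is a large constant.

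First increase $\log(1/v_j)$ by $(\log2)/(2m)$ at each grouped index. This costs $\frac12\log2$ nats per block. By~\eqref{der}, it increases $\sum_j\cE_j(v_j)$ by at least some $c_0>0$ per block, with $c_0$ independent of $m$.

Now consider one block, with Gaussian test channel output $U\in\mathbb C^m$. We replace $U$ by the unordered pair $U^*=\{U,-U\}$. Given $U^*$, the two signs are equally likely. The rule that makes $\re\sum_jU_j\bar X_j$ positive recovers the sign with error probability $O(1/m)$, by Chebyshev's inequality. Hence, as $m\to\infty$,
\begin{equation}
I(U^*;X)=I(U;X)-\log2+o(1).\label{save}
\end{equation}

Let $A^+,B^+$ be the sums over the block of the functions in~\eqref{pot}. Let $A^-,B^-$ be the same sums with $\rho$ replaced by $-\rho$. Both pairs satisfy $\E_Qe^{A^\pm(U,X)+B^\pm(U,Y)}=1$. Under $P$, the pair $(-U,Y)$ has the law that $(U,Y)$ has for the null $-\rho$. By~\eqref{E},
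\begin{multline*}
\E_P[A^-(U,X)+B^-(-U,Y)]-\E_P[A^++B^+]\\
=4\sum_j(1-v_j)\gamma_j\ge4\delta^2m.
\end{multline*}
Set
\begin{align*}
k_1&=\E_P[A^+(U,X)-A^-(U,X)]+\delta^2m,\\
k_2&=\E_P[B^+(U,Y)-B^-(-U,Y)]+\delta^2m,
\end{align*}
so that $k_1+k_2\le-2\delta^2m$. Define
\begin{align*}
A(u,x)&=\min\{A^+(u,x),\ A^-(u,x)+k_1\},\\
B(u,y)&=\min\{B^+(u,y),\ B^-(-u,y)+k_2\},
\end{align*}
and $B^*=\max\{B(u,y),B(-u,y)\}$. At every $(u,x,y)$,
\[
e^{A+B^*}\le e^{A^++B^+}+e^{A^-+B^-+k_1+k_2}.
\]
Therefore $\E_Qe^{A+B^*}\le1+e^{-2\delta^2m}$. Put
\[
A^*=\E[A|U^*,X]-\log(1+e^{-2\delta^2m}).
\]
The functions $A^*$ and $B^*$ depend on $U$ only through $U^*$, and $\E_Qe^{A^*+B^*}\le1$ by Jensen's inequality.

In each of the two minima, the first entry minus the second equals $\Xi-\delta^2m$ under $P$. Here $\Xi$ is a sum of $m$ independent centered variables with bounded fourth moments. Thus
\[
\E\max\{\Xi-\delta^2m,0\}\le\frac{\E\,\Xi^4}{(\delta^2m)^3}=O(1/m),
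\]
and $\E_P[A^*+B^*]\ge\sum_j\cE_j(v_j)-o(1)$.

For fixed $m$, the variances required in Lemma~\ref{lem:code} are bounded. Indeed, each information density of $U^*$ lies between those of $U$ and $-U$. By~\eqref{save}, for large $m$ each block has a net rate saving and a net exponent gain of at least $c_0/2$. The number of blocks is linear in $n$, so Lemma~\ref{lem:code} gives $\theta(R)>\av{\cE(v)}$.

For the last claim, sufficiency is Theorem~\ref{th1}. Suppose that some frequency is acute and that $\rho,\sigma$ coincide on no interval. Then $\gamma>0$ and $\rho\ne\sigma$ on some closed interval. Choose $\lambda>0$ smaller than the slope of $\cE$ at $t=0$ throughout this interval. Let $v(\omega)$ be the largest maximizer of $\cE(v)-\lambda\log(1/v)$ over $(0,1]$. This allocation is bounded below, attains~\eqref{thq} at its own rate, and is less than $1$ on the interval. The first claim gives $\theta>\theta_{\rm q}$ at that rate.

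\subsection{Converse for Theorem \ref{th3}}
Let $\mu$ be a law on $\mathbb C^k$ with finite second moments. Let $P$ be the joint law of $X\sim\mu$ and of $Y_j=\rho_jX_j+N_j$. Define
\begin{multline*}
L(\mu)=\sup_{\tilde P}\Big\{2(\E_{\tilde P}-\E_P)\sum_j\re\big((b_j-a_j)X_j\bar Y_j\big)\\
-D(\tilde P\|P)\Big\}\ge0,
\end{multline*}
where $\tilde P$ has the same two marginals as $P$. Write $L_j$ for the functional of frequency $j$ alone. The next lemma adapts the backward construction of~\cite{WW} to continuous alphabets.

\begin{lemma}\label{lem:hyb}
With $U_j=(X^{j-1},Y_{j+1}^k)$, we have $L(\mu)\ge\sum_j\E L_j(P_{X_j|U_j})$.
\end{lemma}
\begin{IEEEproof}
Choose $\epsilon$-optimal couplings $\tilde P_j(\cdot|u_j)$ for $L_j(P_{X_j|U_j=u_j})$. They can be taken universally measurable in $u_j$~\cite[Proposition~7.50]{BeSh}. Draw $X\sim\mu$, and then $Y_k,\dots,Y_1$ from the kernels $\tilde P_j(dy_j|u_j,x_j)$. Call this law $\tilde P$.

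Suppose that $(X^j,Y_{j+1}^k)=(U_j,X_j)$ has its $P$-law, which is true for $j=k$. Then $(X_j,Y_j)$ has the conditional law $\tilde P_j$ given $U_j$. Hence $(U_j,Y_j)=(X^{j-1},Y_j^k)$ has its $P$-law as well. By induction, $\tilde P$ has the required marginals.

The chain rule gives $D(\tilde P\|P)=\sum_j\E D(\tilde P_j\|P_{X_jY_j|U_j})$. The bilinear terms also add up, and we let $\epsilon\to0$.
\end{IEEEproof}

We next show that Gaussian laws are extremal for $L$, using the doubling method of Geng and Nair~\cite{GN}.

\begin{lemma}\label{lem:ext}
Let $k=1$, $\lambda>0$, and $r(\mu)=\log(\pi es)-h(X|Y)$. Then
\[
L(\mu)+\lambda r(\mu)\ge\inf_{v>0}\{\cE(0)-\cE(v)+\lambda\log(w/v)\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\nu$ be the law of $Y$. Let $J(\mu,\nu)$ be the supremum of $2\re(b\,\E[X\bar Y])-I(X;Y)$ over the couplings of $\mu$ and $\nu$. Up to functions of $x$ alone and of $y$ alone, the log-density of $P$ with respect to $\mu\otimes\nu$ is $2\re(ax\bar y)$. Hence
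\begin{equation}
L(\mu)=J(\mu,\nu)-2\gamma\E|X|^2+I_P(X;Y).\label{LJ}
\end{equation}
The functional $J$ is continuous for the quadratic Wasserstein distance $W_2$. Indeed, passing $X$ and $Y$ separately through optimal transport kernels does not increase their mutual information, and changes the bilinear term by $O(W_2)$. By~\eqref{LJ}, the case $\rho=0$ follows from the case $\rho\ne0$ by continuity. We assume $\rho\ne0$.

\textit{Existence of a minimizer:} For $\delta>0$, let
\[
\Phi(\mu)=L(\mu)+\lambda r(\mu)+\delta I_P(X;Y)+\delta\E|X|^2.
\]
Since $h(X|Y)\le\log(\pi e\E|X|^2)$, $\Phi$ is bounded below, and a minimizing sequence $\mu_i$ has bounded second moments. Pass to a weak limit $\mu$. The second moment and $I_P$ are lower semicontinuous along this sequence. So is $-h(X)$, which is a divergence from the density proportional to $e^{-|x|}$, minus $\E|X|$, plus a constant. Hence so is $r$, because $h(X|Y)=h(X)-I_P(X;Y)$.

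For $L$, condition $\mu_i$ on a disc whose radius grows slowly enough. The resulting laws $\mu_i'$ converge to $\mu$ in $W_2$, and $\mu_i=(1-\epsilon_i)\mu_i'+\epsilon_i\mu_i''$ with $\epsilon_i\to0$. Mixing couplings and using the joint convexity of divergence gives $L(\mu_i)\ge(1-\epsilon_i)L(\mu_i')$. By~\eqref{LJ}, $\liminf L(\mu_i)\ge L(\mu)$. Thus $\Phi$ attains its minimum $\Phi_*$.

\textit{Doubling:} Let $X$ and $X'$ be independent, each with a minimizing law. Put $X_1=(X+X')/\sqrt2$ and $X_2=(X-X')/\sqrt2$, and rotate the outputs in the same way. The channel and the functional $L$ on $\mathbb C^2$ are invariant under this rotation. Also $L(\mu\otimes\mu')\le L(\mu)+L(\mu')$, because divergence from a product law is superadditive. We have
\begin{align*}
h(X_1,X_2|Y_1,Y_2)&=h(X_1|Y_1,Y_2)+h(X_2|Y_2,X_1),\\
I(X_1,X_2;Y_1,Y_2)&=I(X_1;Y_1|Y_2)+I(X_2;Y_2|X_1)\\
&\quad+I(X_1;Y_2).
\end{align*}
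Together with Lemma~\ref{lem:hyb}, this gives
\begin{align*}
2\Phi_*&\ge\E\Phi(P_{X_1|Y_2})+\E\Phi(P_{X_2|X_1})+\delta I(X_1;Y_2)\\
&\ge2\Phi_*+\delta I(X_1;Y_2).
\end{align*}
So $X_1$ is independent of $Y_2$. It is then independent of $X_2$, since $\rho\ne0$ and the characteristic function of the noise never vanishes.

Bernstein's theorem states that independent random vectors with independent sum and difference are Gaussian with equal covariances (see~\cite{GN}). Every rotation of a minimizer in $\mathbb C$ is a minimizer. A minimizer is therefore Gaussian and circular about its mean, with some variance $v>0$.

Translations change neither $L$ nor $r$. For a centered such law, $r=\log(w/v)$, and a Gaussian coupling gives $J\ge F(|b|\sqrt{vw})$. Then~\eqref{LJ} gives $L\ge\cE(0)-\cE(v)$. Hence $\Phi_*$ is at least the infimum in the lemma. Letting $\delta\to0$ for a fixed $\mu$ completes the proof.
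\end{IEEEproof}

We return to a code with message $M$. Up to functions of $x$ alone and of $y$ alone, $\log(dQ/dP)$ equals $2\sum_j\re((b_j-a_j)x_j\bar y_j)$. Also $D(P\|Q)=\sum_j\cE_j(0)$. Optimizing $\tilde P$ in~\eqref{dp} and applying Lemma~\ref{lem:hyb} for each value of $M$, we get
\[
D(P_{MY}\|Q_{MY})\le\sum_j\big[\cE_j(0)-\E L_j(P_{X_j|U_j})\big],
\]
now with $U_j=(M,X^{j-1},Y_{j+1}^{n'})$.

Let $r_j=\E\,r(P_{X_j|U_j})=I(U_j;X_j|Y_j)\ge0$. The chain rule gives $\sum_jr_j=H(M|Y)$. Define $v_j\in(0,1]$ by $\log(w_j/v_j)=r_j$, and note that $v_j$ does not depend on $\sigma$.

If $\rho_j=\sigma_j$, then $\cE_j\equiv0$ and $L_j\ge0$. Otherwise, apply Lemma~\ref{lem:ext} with $\lambda=\partial\cE_j/\partial r$ evaluated at $r_j$. By concavity in $r$, the infimum is attained at $v_j$. In both cases $\E L_j\ge\cE_j(0)-\cE_j(v_j)$. Thus, for all $\sigma\in\cS$ at once,
\begin{equation}
D(P_{MY}\|Q_{MY})\le\sum_j\cE_{\sigma,j}(v_j).\label{c1}
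\end{equation}
Regard $(r_j)$ as a step function. The function $\cE_\sigma$ is uniformly continuous in $(\omega,e^{-r})$, and $\theta_{\rm w}$ is concave in $R$. So~\eqref{dp} and~\eqref{c1} give $\theta\le\theta_{\rm w}$. The statement on rates follows, because $\theta_{\rm w}(R)\ge\theta_0$ implies $\theta_{\rm b}(R+\theta_0)\ge\theta_0$.

Finally, let $Q$ be the component $\sigma=c\rho$. In the spirit of~\cite{RW}, introduce $Z_j=\sqrt{c_j}\,Y_j+\sqrt{1-c_j}\,N_j'$, with independent standard circular Gaussian noises $N_j'$. Redrawing $Y$ from $P_{Y|Z}$ turns $P$ into $Q$. Hence $Q_{M|Y}(m|y)=\E_P[P_{M|Z}(m|Z)\mid Y=y]$. Jensen's inequality and the Markov chain $M\to Y\to Z$ give
\begin{align*}
D(P_{MY}\|Q_{MY})&\le H(M|Z)-H(M|Y)\\
&\le\log|\mathcal M_n|-\sum_jr_j.
\end{align*}
Combined with~\eqref{c1} for the same $(r_j)$, this gives $\theta\le\theta_{\rm b}$ and proves Theorem~\ref{th3}.

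\section{Examples}\label{sec:ex}
\subsection{i.i.d. sources}
For i.i.d.\ sources, $\rho$ and $\sigma$ are real constants. If $\rho\sigma\le0$, Theorem~\ref{th1} and concavity give $\theta(R)=\frac12\cE(e^{-2R})$. For $\sigma=0$, this is $-\frac12\log(1-\rho^2+\rho^2e^{-2R})$, the known exponent for testing against independence~\cite{AC,RW}.

\subsection{Synchronism identification}
Suppose that $H_1$ differs from $H_0$ by a delay $\tau$, so that $\sigma=\rho e^{-i\omega\tau}$. A non-integer $\tau$ is allowed when $\rho(\pi)=0$. Let $\Lambda=|\rho|^2/(1-|\rho|^2)$ be the signal-to-noise ratio at frequency $\omega$. Here $|b|=|a|$ and $F(|a|\sqrt{vw})=2\Lambda v+\log(s/w)$, so that
\begin{equation}
\cE(v)=2\Lambda\,(1-\cos\omega\tau)(1-v).\label{delay}
\end{equation}
Thus~\eqref{thq} is classical reverse water-filling on the spectrum $2\Lambda(1-\cos\omega\tau)$. It is optimal at all rates if $\cos\omega\tau\le0$ wherever $\Lambda>0$. For a white signal, its range of optimality is known exactly.

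\begin{Proposition}\label{prop}
Let $\mathbf X$ and $\mathbf Z$ be independent white Gaussian sources of unit variance, let $\Lambda>0$, and let $\tau\ne0$ be an integer. Consider
\begin{align*}
H_0&:\ Y_t=\sqrt\Lambda\,X_t+Z_t,\\
H_1&:\ Y_t=\sqrt\Lambda\,X_{t-\tau}+Z_t.
\end{align*}
Then $\theta(R)=\theta_{\rm q}(R)$ if and only if
\[
R\le R^*=\frac{\mathsf G}{\pi}-\frac{\log2}4\approx0.118.
\]
In this range, with a parameter $\vartheta\in(0,\pi/2]$,
\begin{align*}
R&=\frac1{2\pi}\int_0^\vartheta\log\frac{1+\cos u}{1+\cos\vartheta}\,du,\\
\theta(R)&=\frac\Lambda\pi(\sin\vartheta-\vartheta\cos\vartheta).
\end{align*}
\end{Proposition}
\begin{IEEEproof}
By~\eqref{delay}, $\theta_{\rm q}$ is attained by
\[
v=\min\left\{1,\ \frac{\lambda}{2\Lambda(1-\cos\omega\tau)}\right\}
\]
for a suitable $\lambda>0$. At acute frequencies~\eqref{slope} equals $2\Lambda$, so $\lambda_0=2\Lambda$. If $\lambda\ge2\Lambda$, then $v=v_\lambda$ and Theorem~\ref{th1} gives $\theta=\theta_{\rm q}$. If $\lambda<2\Lambda$, then $v<1$ on an interval of acute frequencies where $\rho\ne\sigma$, and Theorem~\ref{th2} gives $\theta>\theta_{\rm q}$.

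On $[0,\pi]$, the functions $\cos\omega\tau$ and $-\cos\omega$ have the same distribution. The formulas follow by setting $\lambda=2\Lambda(1+\cos\vartheta)$, and $R^*$ follows from $\int_0^{\pi/2}\log(1+\cos u)\,du=2\mathsf G-\frac\pi2\log2$.
\end{IEEEproof}

Without a rate constraint, the exponent of this test is $\Lambda$. At rate $R^*$, about $0.17$ bit per sample, the best code retains exactly the fraction $1/\pi$ of it.

As $R\to0$, $\theta(R)/R$ tends to $4\Lambda$. By comparison, the exponent of~\cite{ADM} never exceeds $R$, and the upper bound $\theta_{\rm w}$ has the larger slope $4\Lambda(1+\Lambda)$.

\subsection{Delayed or absent signal}
Now let $H_1$ be a mixture in which the signal is either delayed by some $\tau$ in a finite set, or absent ($\sigma=0$), with the same marginal spectra in all cases. The last component is an attenuated copy of the null. For every spectrum of our model and every rate, Theorem~\ref{th3} gives
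\begin{multline*}
\theta(R)=\sup_v\min\Big\{R-\av{\log(w/v)},\ \av{\log(1/w)},\\
\min_\tau\av{2\Lambda(1-\cos\omega\tau)(1-v)}\Big\}.
\end{multline*}

\section{Conclusion}
We have studied DHT for stationary Gaussian sources with continuous, nondegenerate spectra and common marginals. Water-filling without binning gives the optimal exponent when all frequencies are opposed. It is strictly suboptimal once it uses acute frequencies at which the hypotheses differ. For a white signal and an integer delay, the transition occurs at a rate that depends on neither the delay nor the noise level.

Above that rate, we have only the bounds of Theorems~\ref{th1} to~\ref{th3}, and the exact exponent remains open. We have not proved a strong converse, nor treated vector-valued or hidden Markov sources.

\end{document}
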